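# Minimax rates of wavelet density estimation for negatively dependent samples with decaying covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density supported in $[0,1]$ and lying in a sufficiently large ball of $B^s_{r,q}$, $s>1/r$, is estimated from a negatively dependent sample whose covariances are $O(d^{-\gamma})$ at lag $d$. We determine the exponent of the minimax $L^p$ risk for all $\gamma\ge0$ and $1\le p<\infty$. It is attained by a wavelet estimator that uses the Besov ball but not $\gamma$. For $\gamma>3/2$, $\gamma\ne3$, and all but at most two values of $p$, the risk is determined up to constants. The exponent equals that of independent samples if and only if $\gamma\ge3$ and $p\le(2s+1)/(s+1/r)$. These results replace the main theorem of Xu (2019), which we show to be false as stated.

**Keywords:** Wavelet estimator; Negatively dependent; Covariance decay; Besov space; Minimax lower bound

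## 1 Introduction

A random vector $(X_1,\dots,X_n)$ is called negatively dependent (ND) when the two orthant inequalities
$$\mathbf P(X_i\le x_i\ \forall i)\le\prod_i\mathbf P(X_i\le x_i),\qquad \mathbf P(X_i>x_i\ \forall i)\le\prod_i\mathbf P(X_i>x_i)$$
hold for all real $x_1,\dots,x_n$; see [2].

For independent samples, Donoho et al. [5] showed that the minimax value of $\mathbf E\|\hat f-f\|_p^p$ over a Besov ball is $n^{-p\rho_0}$ up to logarithms, where
$$\rho_0=\min\Big\{\frac{s}{2s+1},\ \frac{s-1/r+1/p}{2(s-1/r)+1}\Big\}.$$
Doosti and Chaubey [6] studied linear wavelet estimators for ND samples. Xu [13, Theorem 3.1] then stated that, for $r<p$, hard thresholding attains $n^{-p\rho_0}$ for every ND sample, up to unspecified powers of $\ln n$. The proof writes the scaling function and the wavelet as differences of monotone functions and treats these as square integrable. A nonzero monotone function on $\mathbb R$ is never square integrable, and we shall see that the statement itself fails.

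One must therefore ask which rates are true, and what additional information restores $\rho_0$. For quadrant dependent variables, the usual information is a rate of decay of the covariances, as in [1, 10]. Under other notions of weak dependence, upper bounds were obtained by Ragache and Wintenberger [11], Gannaz and Wintenberger [7], and Dedecker and Merlevède [3]. Here we prove upper and lower bounds for ND samples, with matching exponents for every polynomial decay and every $L^p$ loss. The main work is in the lower bounds. They require large local fluctuations to be reconciled with small covariances and with all the orthant inequalities.

Let $1\le r,q\le\infty$ and $s>1/r$. Write $s=m+\alpha$ with $m$ an integer and $0<\alpha\le1$. The norm $\|f\|_{srq}$ of $B^s_{r,q}(\mathbb R)$ is $\|f\|_r+\|f^{(m)}\|_r$ plus the $L^q(dt/t)$ norm of $t^{-\alpha}\omega_r^2(f^{(m)},t)$, where $\omega_r^2$ is the second modulus of smoothness in $L^r$. Let $\mathcal F$ be the set of densities supported in $[0,1]$ with $\|f\|_{srq}\le L$. Its members are uniformly bounded.

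For $\gamma\ge0$ and $A>0$, let $\mathcal P_n$ consist of the laws of ND vectors whose coordinates have a common density $f\in\mathcal F$ and satisfy
$$|\operatorname{Cov}(X_i,X_{i'})|\le A|i-i'|^{-\gamma}\qquad(i\ne i').\tag{1}$$
For $\gamma=0$ and $A\ge1/4$, condition (1) is no restriction. We study
$$R_n=\inf_{\hat f}\sup_{\mathcal P_n}\mathbf E\|\hat f-f\|_p^p,\qquad 1\le p<\infty.$$

To describe the answer, put
$$\nu=\begin{cases}2,&\gamma\le3/2,\\ 3/\gamma,&3/2<\gamma<3,\\ 1,&\gamma\ge3,\end{cases}\qquad a=2-\nu,$$
$$\rho_1=\frac s{2s+\nu},\qquad \rho_2=\frac{s-a/r+a/p}{2(s+1-a/r)},\qquad \rho_3=\frac{s-1/r+1/p}{2(s+1-1/r)},$$
$$p_1=\frac{2s+\nu}{s+\nu/r},\qquad p_2=\begin{cases}r(s+1),&\gamma<3,\\ 2+(s-1/r)^{-1},&\gamma\ge3.\end{cases}$$
Then $1<p_1\le p_2$. Define $\varepsilon_n=n^{-\rho}(\ln n)^\delta$ by the following table. In every row, $\rho=\min\{\rho_1,\rho_2,\rho_3\}$.

| Range | $\rho$ | $\delta$ |
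|---|---|---|
| $p\le p_1$ | $\rho_1$ | $0$ |
| $\gamma<3,\ p_1<p\le p_2$ | $\rho_2$ | $\rho+(1-2\rho)/r-1/p$ |
| $\gamma<3,\ p>p_2$ | $\rho_3$ | $\rho$ |
| $\gamma\ge3,\ p_1<p\le p_2$ | $\rho_3$ | $0$ |
| $\gamma\ge3,\ p>p_2$ | $\rho_3$ | $\rho-1/p$ |

For sufficiently large $L$, Theorems 3.1 and 4.1 give $R_n=n^{-p\rho+o(1)}$ in all cases, and
$$R_n\sim\varepsilon_n^p\qquad\text{if }\gamma>3/2,\ \gamma\ne3,\ p\notin\{p_1,p_2\}.$$
Here $\lesssim$ means inequality up to a constant depending only on the fixed parameters, $\sim$ means that this holds in both directions, and $n$ is large.

Fix a compactly supported orthonormal scaling function $\phi$ and wavelet $\psi$ with more than $\max\{s,1\}$ continuous derivatives. Write $g_{j,k}(x)=2^{j/2}g(2^jx-k)$, $\alpha_{j,k}=\int f\phi_{j,k}$ and $\beta_{j,k}=\int f\psi_{j,k}$. Let $K_j$ be the set of $k$ for which the support of $\phi_{j,k}$ or $\psi_{j,k}$ meets $[0,1]$. For $v\in\mathbb R^{K_j}$ set
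$$|v|_u=2^{j(1/2-1/u)}\|v\|_{\ell^u}.$$
This is the $L^u$ norm of $2^{j/2}v$ for a measure of total mass $2^{-j}|K_j|\sim1$. We use three known results.

**Theorem 1.1** (see [8, Chapters 8 and 9]) *For $g\in\{\phi,\psi\}$ and $1\le u\le\infty$, one has $\|\sum_kv_kg_{j,k}\|_u\sim|v|_u$. There is a constant $C_0$ such that $\beta_j=(\beta_{j,k})_k$ satisfies $|\beta_j|_r\le C_02^{-js}$ for all $f\in\mathcal F$ and $j\ge0$.*

In particular, $|\beta_j|_p\lesssim2^{-js'}$ with $s'=s-(1/r-1/p)_+$.

**Theorem 1.2** (see [2]) *If $X_1,\dots,X_n$ are ND and $g$ is bounded and monotone, then $\mathbf Ee^{\sum_ig(X_i)}\le\prod_i\mathbf Ee^{g(X_i)}$.*

**Theorem 1.3** (Hoeffding's identity; see [9, 10]) *For bounded $X,Y$ and Lipschitz $g$,*
$$\operatorname{Cov}(g(X),g(Y))=\iint g'(x)g'(y)\operatorname{Cov}(\mathbf 1_{X\le x},\mathbf 1_{Y\le y})\,dx\,dy.$$

## 2 Linear estimators

Define
$$\hat\alpha_{j,k}=\frac1n\sum_i\phi_{j,k}(X_i),\qquad \hat\beta_{j,k}=\frac1n\sum_i\psi_{j,k}(X_i),\qquad \hat f_n^{\rm lin}=\sum_{k\in K_{j_0}}\hat\alpha_{j_0,k}\phi_{j_0,k}.$$
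Let $V$ bound the total variations of $\phi$ and $\psi$. Put $\Delta_n=\ln n$ if $\gamma=3$, and $\Delta_n=1$ otherwise. The next two lemmas also hold for the scaling coefficients, with the same proofs.

**Lemma 2.1** *For an ND sample with common density $f$ and every $t>0$,*
$$\mathbf P\big(|\hat\beta_{j,k}-\beta_{j,k}|>2^{j/2}t\big)\le4e^{-nt^2/(2V^2)}.$$

*Proof* Write $\psi$ as a difference of two nondecreasing functions, each with oscillation at most $V$. By Theorem 1.2, the exponential moment proof of Hoeffding's inequality applies to each of them. Use it with deviation $t/2$. □

The cube root in the next proof is a classical device for quadrant dependent pairs; compare Bagai and Prakasa Rao [1].

**Lemma 2.2** *Uniformly over $\mathcal P_n$ and $1\le2^j\le n$,*
$$\mathbf E|\hat\beta_j-\beta_j|_2^2\lesssim\Delta_n2^{j\nu}/n.$$

*Proof* For $\gamma\le3/2$, integrate Lemma 2.1 and sum over $k$.

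Let $\gamma>3/2$. Take two coordinates $X,Y$ of the sample and put $c=|\operatorname{Cov}(X,Y)|$. The kernel in Theorem 1.3 is nonpositive and has integral $-c$. Hence, for any fixed compactly supported Lipschitz function $g$ and any $w>0$,
$$\sum_k|\operatorname{Cov}(g(X/w-k),g(Y/w-k))|\lesssim c/w^2.\tag{2}$$
Put $h=2^{-j}$ and $S=\sum_k\operatorname{Cov}(\psi(X/h-k),\psi(Y/h-k))$. We claim that
$$S\lesssim\min\{c^{1/3},c/h^2\}.\tag{3}$$
By (2), only the case $h<w:=c^{1/3}$ needs proof. Let $C$ be the diameter of the support of $\psi$. Since $X$ and $Y$ have the same law,
$$S\le\sum_k\mathbf E\,\psi(X/h-k)\psi(Y/h-k)\lesssim\mathbf P(|X-Y|\le Cw).$$
Take $g\ge0$ in (2), equal to $1$ on $[-C-1,C+1]$. As $f$ is bounded, the last probability is at most
$$\sum_k\mathbf E\,g(X/w-k)g(Y/w-k)\lesssim w+c/w^2=2c^{1/3}.$$
This proves (3). Summing over pairs gives
$$\mathbf E|\hat\beta_j-\beta_j|_2^2\lesssim\frac1{nh}\Big(1+\sum_{d\ge1}\min\{d^{-\gamma/3},d^{-\gamma}h^{-2}\}\Big).$$
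Split the sum at $d=h^{-3/\gamma}$. The bracket is $O(h^{1-3/\gamma})$ for $\gamma<3$, $O(1+j)$ for $\gamma=3$, and $O(1)$ for $\gamma>3$. □

**Theorem 2.1** *If $1\le p\le2$ and $2^{j_0}\sim n^{1/(2s'+\nu)}$, then*
$$\sup_{\mathcal P_n}\mathbf E\|\hat f^{\rm lin}_n-f\|_p^p\lesssim\Delta_n^{p/2}n^{-s'p/(2s'+\nu)}.$$

*Proof* The bias contributes $O(2^{-j_0s'p})$ by Theorem 1.1. The stochastic term contributes $O((\Delta_n2^{j_0\nu}/n)^{p/2})$ by Lemma 2.2 and Hölder's inequality. □

## 3 Nonlinear estimators

Lemma 2.1 controls the largest coefficient error, and Lemma 2.2 controls the average squared error. To use both, we project onto a convex set. The combination of such constraints with interpolation follows the optimal recovery approach in [4].

Let $\lambda_j=c\,2^j\sqrt{\ln n/n}$, where $c^2\ge(p+2)V^2$. Let $\hat\beta_j^*$ be the Euclidean projection of $\hat\beta_j$ onto
$$\big\{v\in\mathbb R^{K_j}:\ |v|_r\le C_02^{-js},\ |v-\hat\beta_j|_\infty\le\lambda_j\big\},\tag{4}$$
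with $\hat\beta_j^*=0$ if this set is empty. With $2^{j_1}\le n<2^{j_1+1}$, define
$$\hat f_n^{\rm non}=\sum_{k\in K_0}\hat\alpha_{0,k}\phi_{0,k}+\sum_{j=0}^{j_1}\sum_{k\in K_j}\hat\beta^*_{j,k}\psi_{j,k}.$$
This estimator depends on neither $\gamma$ nor $A$.

**Theorem 3.1** *Let $s>1/r$, $1\le p<\infty$ and $\gamma\ge0$. If $\gamma\ne3$ and $p\notin\{p_1,p_2\}$, then*
$$\sup_{\mathcal P_n}\mathbf E\|\hat f^{\rm non}_n-f\|_p^p\lesssim\varepsilon_n^p.$$
*In the remaining cases the bound holds with an additional factor $(\ln n)^{3p/2}$.*

*Proof* Put $e_j=\hat\beta^*_j-\beta_j$ and $\Omega_j=\{|\hat\beta_j-\beta_j|_\infty\le\lambda_j\}$. Lemma 2.1 gives $\mathbf P(\Omega_j^c)\lesssim n^{-p/2}$. On $\Omega_j$ the vector $\beta_j$ belongs to (4), so
$$|e_j|_2\le|\hat\beta_j-\beta_j|_2,\quad |e_j|_r\lesssim2^{-js},\quad |e_j|_\infty\le2\lambda_j,\quad |e_j|_\infty\lesssim2^{-j(s-1/r)}.\tag{5}$$
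The second and fourth bounds also hold off $\Omega_j$. Minkowski's inequality therefore yields
$$\big(\mathbf E\|\hat f_n^{\rm non}-f\|_p^p\big)^{1/p}\lesssim n^{-1/2}+n^{-s'}+\sum_{j\le j_1}U_j,\qquad U_j=\big(\mathbf E|e_j|_p^p\mathbf 1_{\Omega_j}\big)^{1/p}.$$
The first two terms are $O(\varepsilon_n)$, because $\rho\le\min\{1/2,s'\}$.

Associate with the four bounds in (5) the points
$$z_1=(1/2,\ \nu/2),\quad z_2=(1/r,\ -s),\quad z_3=(0,\ 1),\quad z_4=(0,\ 1/r-s).$$
Call a probability vector $\omega=(\omega_1,\dots,\omega_4)$ admissible if $(x,y)=\sum\omega_iz_i$ has $x\le1/p$. This implies $\omega_1p\le2$. Hölder's inequality, (5), Lemma 2.2 and Jensen's inequality then give
$$U_j\lesssim\Delta_n^{1/2}\,n^{-(\omega_1+\omega_3)/2}(\ln n)^{\omega_3/2}\,2^{jy}.\tag{6}$$
We choose $\omega$ with $y=0$.

For $p\le p_1$, take $\omega=(2\rho_1,1-2\rho_1,0,0)$, which has $x=1/p_1$. In the other four rows of the table, take the barycentric coordinates of $(1/p,0)$ in, respectively,
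$$z_1z_2z_3,\qquad z_2z_3z_4,\qquad z_1z_2z_4,\qquad z_1z_3z_4.$$
The first and third triangles meet the horizontal axis in $[1/p_2,1/p_1]$, and the other two meet it in $[0,1/p_2]$. Thus these coordinates exist.

Write $W=\omega_1+\omega_3$. In the first triangle, $\omega_1/2=1/p-(1-W)/r$, and $y=0$ becomes
$$W(s+1-a/r)=s-a/r+a/p.$$
In the other three, $y=0$ becomes $W(s+1-1/r)=s-1/r+1/p$, and $\omega_3$ equals $W$, $0$ and $W-2/p$, respectively. In every case $W=2\rho$ and $\omega_3=2\delta$. Hence $U_j\lesssim\Delta_n^{1/2}\varepsilon_n$, and summing over $j$ proves the second assertion.

Now let $p\notin\{p_1,p_2\}$. Either $x<1/p$, or $(1/p,0)$ is interior to its triangle. So there are admissible vectors $\omega\pm\omega'$ with $y=\pm y_0$ for some $y_0>0$. Applying (6) to both gives
$$U_j\lesssim\Delta_n^{1/2}\varepsilon_n\min\{B_n2^{jy_0},(B_n2^{jy_0})^{-1}\},$$
where $B_n>0$ does not depend on $j$. The sum of these minima is bounded independently of $B_n$. □

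## 4 Lower bounds

We construct an ND sample in two stages. First, observations in a long block share random local perturbations. The positive dependence this creates is offset through a sequence of coarser scales, which keeps the covariances small. Second, the perturbations in different blocks are occasionally biased in a common direction while remaining pairwise independent. This is offset by negative dependence of order four and higher.

A *sign* is a random variable with values $\pm1$. A *balanced vector* of even length is uniformly distributed on the sign vectors with sum zero.

**Lemma 4.1** *Let $v_1,\dots,v_M\in[0,1]$, with at least $m$ of them no smaller than $v_0\in(0,1]$. The following hold with $c>0$ depending only on $v_0$.*

(i) *If $\zeta$ is balanced of length $M$ and $m\ge2$, then $\mathbf E\prod_b(1+v_b\zeta_b)\le e^{-cm^2/M}$. Moreover, $\mathbf E\zeta_1\zeta_2=-1/(M-1)$ and $|\mathbf E\zeta_1\cdots\zeta_l|\le(l/M)^{l/2}$.*

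(ii) *Let $M\ge100$ be a square, and let $\sigma$ be uniform on the sign vectors with sum $\pm\sqrt M$. Its coordinates are fair and pairwise independent, and $\mathbf E\prod_b(1+v_b\sigma_b)\le1$. If $m\ge4$, then*
$$\mathbf E\prod_b(1+v_b\sigma_b)\le\exp\big(-c\min\{m^2/M,\ m^4/M^2\}\big).$$

*Proof* In either case, let $\pi_l$ be $2^l$ times the probability that the first $l$ signs equal $1$.

In (i),
$$\pi_l=\prod_{i<l}\Big(1-\frac i{M-i}\Big)_+\le e^{-l(l-1)/(2M)}.$$
Multiplying $\sum\zeta_b=0$ by $\zeta_1\cdots\zeta_{l-1}$ gives
$$\mathbf E\zeta_1\cdots\zeta_l=-\frac{l-1}{M-l+1}\,\mathbf E\zeta_1\cdots\zeta_{l-2}.$$
Odd moments vanish. For even $l$ the absolute value is $\prod_{i<l,\ i\text{ odd}}(l-i)/(M-i)\le(l/M)^{l/2}$.

In (ii), put $\Sigma=\sum\sigma_b$. Symmetry and $\Sigma^2=M$ give fairness and pairwise independence. As long as $\pi_l>0$, define
$$t_l=\mathbf E[\Sigma\mid\sigma_1=\dots=\sigma_l=1],\qquad d_l=l-t_l,\qquad D_l=M-2l+t_l.$$
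Given $\Sigma$ and $\sigma_1=\dots=\sigma_l=1$, the next sign equals $1$ with probability $(M-2l+\Sigma)/(2(M-l))$. Therefore $\pi_{l+1}/\pi_l=1-d_l/(M-l)$. If $D_l>0$, we also get $t_{l+1}=((M-2l)t_l+M)/D_l$, that is,
$$d_{l+1}=d_l+\frac{l(l-1)-(2l+1)d_l+d_l^2}{D_l}.$$
For $l\le2\sqrt M$ we have $M/2\le D_l\le2M$. Starting from $d_0=0$, induction gives $d_l\ge0$ and
$$d_{l+1}\ge\Big(1-\frac{4l+2}M\Big)d_l+\frac{l(l-1)}{2M}.$$
The product of the factors in parentheses over this range is bounded below by an absolute positive constant. Hence $d_l\gtrsim l^3/M$ for $3\le l\le2\sqrt M$. For larger $l$, $d_l\ge l-\sqrt M\ge l/2$. Consequently $\pi_l\le1$ always, and $\pi_l\le\exp(-c\min\{l^2/M,l^4/M^2\})$ for $l\ge4$.

It remains to pass to general $v_b$. The expectation to be bounded equals $\mathbf E\pi_{|I|}$, where $I$ contains each $b$ independently with probability $v_b$. In (i) put $l_0=2$ and $y=m^2/M$. In (ii) put $l_0=4$ and $y=\min\{m^2/M,m^4/M^2\}$. Note that $y\le m$, and set $l_1=\max\{l_0,v_0m/2\}$.

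For a small $c'=c'(v_0)>0$ and all $m\ge l_0$,
$$\pi_l\le x:=e^{-c'y}\quad(l\ge l_1),\qquad \mathbf P(|I|<l_1)\le e^{-2c'm}.$$
The second bound is Chernoff's for large $m$, and follows from $\mathbf P(|I|\ge m)\ge v_0^m$ for bounded $m$. With $\vartheta=e^{-c'}$, we conclude that
$$\mathbf E\pi_{|I|}\le x+\vartheta x(1-x)\le x^{1-\vartheta}.\qquad\square$$

**Lemma 4.2** *There is an absolute constant $c_1\in(0,1/2]$ with the following property. Let $\zeta$ be balanced of length $M$, and let $\xi$ be an independent fair sign. If $\Pi_1,\dots,\Pi_M$ are nonnegative, nondecreasing and convex on $[-1,1]$, then*
$$\mathbf E\prod_b\Pi_b\Big(\frac{\zeta_b}2+\frac{c_1\xi}{\sqrt M}\Big)\le\prod_b\frac{\Pi_b(1)+\Pi_b(-1)}2.$$

*Proof* Replacing each $\Pi_b$ by its chord and normalizing, we may assume $\Pi_b(z)=1+u_bz$ with $u_b\in[0,1]$. The expectation is affine in each $u_b$, so assume that $m$ of them equal $1$ and the others vanish. For $m\le1$ the expectation is $1$.

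For $m\ge2$, condition on $\xi$, factor out $(1+c_1\xi/\sqrt M)^m$, and apply Lemma 4.1(i) with $v_0=1/3$. The result is at most $\cosh(c_1m/\sqrt M)e^{-cm^2/M}$. This is at most $1$ when $c_1^2\le2c$. □

We now describe the sample. Fix a smooth density $f_0$ supported in $[0,1]$ with $f_0\ge1$ on $[1/8,7/8]$, and put $L_0=\|f_0\|_{srq}$. Fix a nonzero smooth function $\Theta$ supported in $[0,1]$ with $0\le\Theta\le1$ and $|\Theta'|\le1$. Let $\gamma>3/2$ and $0<\kappa\le1/10$, and let $h=h_n$ satisfy
$$h\to0,\qquad nh^\nu/\ln n\to\infty.\tag{7}$$

**Scales.** Since $\gamma>3/2$, we can fix an even $M$ with
$$8M^{-\gamma/3}\le c_1M^{-1/2}.\tag{8}$$
If $\gamma<3$, let $T$ be the largest integer with $hM^{\gamma T/3}\le1/16$, and let $N$ be the least even integer with $N\ge n/M^T$. If $\gamma\ge3$, let $T=0$ and let $N$ be the least even integer with $N\ge nh$. In both cases $N\sim nh^\nu$.

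For $0\le t\le T$, put
$$h_t=hM^{\gamma(T-t)/3},\qquad \eta_t=2^{t-T+1}\kappa h_t,\qquad b_t(i)=\lceil i/M^t\rceil.$$
The level sets of $b_t$ are called $t$-blocks.

Let $\Lambda(x)=(1-|x|)_+$. For $t<T$ and $kh_t\in[3/8-h_t,5/8+h_t]$, put $\Phi_{t,k}(x)=\eta_t\Lambda(x/h_t-k)$. Let $\mathcal K$ index the *cells* $C_k=[kh,(k+1)h)$ contained in $[3/8,5/8]$. For $k\in\mathcal K$, put
$$\Phi_{T,k}(x)=\eta_T\Theta(x/h-k),\qquad \varphi_k(x)=\Theta'(x/h-k).$$
Finally, let $\Psi(x)=\Lambda(4x-2)/16$. All these functions are supported in $[1/4,3/4]$, and $\sum_k\Phi_{t,k}\le\eta_t$.

Take $\sigma$ from Lemma 4.1(ii), with length the least square that is at least $n$. Independently, for each $(t,k)$ with $t<T$, let $(\zeta^{t,k}_b)_{b\ge1}$ be a concatenation of independent balanced vectors of length $M$. Set
$$g_i=\sigma_i\Psi+\frac12\sum_{t<T}\sum_k\zeta^{t,k}_{b_t(i)}\Phi_{t,k}.$$
Then $|g_i'|\le1/4+2\kappa$ almost everywhere.

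**Lists of signs.** Let $N^{-1/2}\le\tau\le1$. Write $Q_u$ for the law of $N$ independent signs with mean $u$, and $Q_{\rm bal}$ for the balanced law. Define
$$Q=\frac\mu2(Q_\tau+Q_{-\tau})+\mu'Q_{\rm bal}+(1-\mu-\mu')Q_0,\qquad \mu=\frac1{2\tau^2N},\quad \mu'=\frac{N-1}{2N}.$$
Under $Q$, a product of $l$ distinct coordinates has mean zero if $l$ is odd or $l=2$. For even $l\ge4$, its mean has absolute value at most
$$\mu\tau^l+\tfrac12(l/N)^{l/2}\le w_l:=(l\bar\tau^2)^{l/2},\qquad \bar\tau^2=\frac{\tau^2}{\ln(e\tau^2N)}.\tag{9}$$
Indeed, $z=\tau^2N\ge1$ satisfies $\ln(ez)\le z$ and $(\ln(ez)/l)^{l/2}\le(1+l^{-1}\ln z)^{l/2}\le z$. Put $w_0=1$, and $w_l=0$ if $l$ is odd or $l=2$. Then $w_lw_{l'}\le w_{l+l'}$.

The parameter of the construction is $(\tau_k)\in\{0,\tau\}^{\mathcal K}$. Each cell receives an independent infinite list of signs. If $\tau_k=\tau$, its entries are independent with mean $\tau$. If $\tau_k=0$, the first $N$ entries have law $Q$, and the later ones are independent and fair.

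**Observations.** Independently of all this, draw independent labels $Y_i\in\mathcal K\cup\{*\}$ with $\mathbf P(Y_i=k)=\kappa h$ for $k\in\mathcal K$. The $l$th $T$-block in which the label $k$ occurs is assigned the $l$th entry of list $k$. Given all these variables, draw the $X_i$ independently:

- If $Y_i=k$, use the density $h^{-1}(\mathbf 1_{C_k}+\theta\varphi_k)$, where $\theta$ is the entry of list $k$ assigned to the $T$-block of $i$.
- If $Y_i=*$, use the density proportional to $f_0-\kappa\sum_k\mathbf 1_{C_k}+g_i'$.

The last function is nonnegative and has integral $\mathbf P(Y_i=*)$.

We compare this law $\mathbf P$ with the law $\mathbf P^\circ$ obtained by replacing $Q$ by $Q_0$. Under $\mathbf P^\circ$, the assigned signs may equivalently be read from an array $(\theta_{b,k})$ of independent signs with means $\tau_k$, independent of the labels. Given $\sigma$, $\zeta$ and this array, the pairs $(Y_i,X_i)$ are independent, and $X_i$ has distribution function
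$$F_i=F+g_i+\sum_{k\in\mathcal K}\frac{\theta_{b_T(i),k}-\tau_k}2\,\Phi_{T,k}.\tag{10}$$
Here $F$ is the distribution function of
$$f=f_0+\kappa\sum_k\tau_k\varphi_k.\tag{11}$$
On $[1/4,3/4]$ we have
$$\min\{F,1-F\}-\Psi-\sum_{t,k}\Phi_{t,k}\ge\frac18-\frac\kappa{16}-\frac1{16}-\frac{4\kappa}{16}\ge\frac1{32}.\tag{12}$$

**Lemma 4.3** *Under $\mathbf P$, every $X_i$ has density (11). If $\gamma\ge3$, the sample is pairwise independent. If $3/2<\gamma<3$, it satisfies (1) for all $\kappa$ small enough in terms of $A$ and $\gamma$.*

*Proof* The list entries are pairwise independent, so $\mathbf P$ and $\mathbf P^\circ$ give the same law to each pair of observations. The first two assertions follow from (10) and the pairwise independence of the $\sigma_i$.

Under $\mathbf P^\circ$, the conditional mean of $X_i$ is $\int_0^1(1-F_i)$. The term containing $\sigma$ contributes nothing to the covariances. Scale $t$ contributes only when $i$ and $i'$ lie in the same $(t+1)$-block, or the same $T$-block if $t=T$. Its contribution has absolute value at most
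$$\sum_k\Big(\int\Phi_{t,k}\Big)^2\lesssim\kappa^2h_t^3\le\kappa^2M^{-\gamma t}.$$
Summing over the $t$ with $M^{t+1}>|i-i'|$ gives $C_\gamma\kappa^2|i-i'|^{-\gamma}$. □

**Lemma 4.4** *There is an absolute constant $c_2>0$ such that the sample is ND under $\mathbf P$ whenever*
$$n\tau^2h^2\le c_2\ln(e\tau^2N).\tag{13}$$

*Proof* Let $O=\{X_i\le x_i\ \forall i\}$.

*Step 1: removing the scales.* We show that
$$\mathbf P^\circ(O)\le\mathbf E\prod_i\big(F(x_i)+\sigma_i\Psi(x_i)\big).\tag{14}$$
Condition on $\sigma$. With new independent fair signs $\xi^{t,k}_b$, define
$$E_t=\mathbf E\prod_i\Big(F+\sigma_i\Psi+\frac12\sum_{t'<t}\sum_k\zeta^{t',k}_{b_{t'}(i)}\Phi_{t',k}+\sum_k\xi^{t,k}_{b_t(i)}\Phi_{t,k}\Big)(x_i).$$
By (12), every factor stays nonnegative when the coefficients of the $\Phi_{t,k}$ vary in $[-1,1]$. The product $\prod_iF_i(x_i)$ is therefore convex in each of the independent centered variables $(\theta_{b,k}-\tau_k)/2\in[-1,1]$. Replacing them by fair signs gives $\mathbf P^\circ(O\mid\sigma)\le E_T$. Since $b_0(i)=i$, we have $E_0=\prod_i(F+\sigma_i\Psi)(x_i)$. It suffices to prove $E_{t+1}\le E_t$.

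Assign to each index $k'$ of scale $t+1$ one parent $k$ of scale $t$ with $|k'h_{t+1}-kh_t|\le h_t/2$, and write $k'\to k$. Since $h_{t+1}\le h_t/4$, we have $\Phi_{t,k}\ge\eta_t/4$ on the support of each child. Thus (8) gives
$$\sum_{k'\to k}\Phi_{t+1,k'}\le\frac{4\eta_{t+1}}{\eta_t}\Phi_{t,k}\le\frac{c_1}{\sqrt M}\Phi_{t,k}.\tag{15}$$
For the $(t+1)$-block numbered $B$ and a parent $k$, consider the replacement
$$\frac12\zeta^{t,k}_{b_t(i)}\Phi_{t,k}+\sum_{k'\to k}\xi^{t+1,k'}_B\Phi_{t+1,k'}\quad\longmapsto\quad\xi^{t,k}_{b_t(i)}\Phi_{t,k}$$
in all factors with $b_{t+1}(i)=B$. Performing these replacements one at a time turns $E_{t+1}$ into $E_t$. Different pairs $(B,k)$ involve independent variables.

Fix one pair and condition on all other variables. The remaining part $a_i$ of the $i$th factor satisfies $a_i\ge\Phi_{t,k}(x_i)$ by (12). Condition also on $\zeta^{t,k}$, and expand the product in the sums over children. All coefficients are nonnegative, and terms of odd degree have mean zero. By (15), terms of even degree do not decrease if each sum over children is replaced by $c_1M^{-1/2}\xi\Phi_{t,k}$, with one common fair sign $\xi$. Now apply Lemma 4.2 to
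$$\Pi_b(z)=\prod_{i\le n:\ b_t(i)=b}\big(a_i+z\Phi_{t,k}(x_i)\big),$$
where $b$ runs over the $M$ subblocks of block $B$. It shows that the replacement does not decrease the expectation. This proves (14).

*Step 2: restoring $Q$.* Let $m$ be the number of $i$ with $x_i\in\bigcup_kC_k$. Call $i$ a *hit* in cell $k$ if $Y_i=k$ and $x_i\in C_k$. Let $H_k$ count these hits, and put $H=\sum_kH_k$.

Condition on $\sigma$, $\zeta$ and the labels. Given the lists as well, the probability of $O$ is a product in which only hits depend on list entries. Collecting the factors that use the same entry $\theta$ gives a nonnegative multiple of $1+u\theta$, with $|u|\le1$.

If $\tau_k=0$, expansion and (9) show that replacing $Q_0$ by $Q$ multiplies the contribution of list $k$ by at most $\sum_lw_l\binom{H_k}l$. The other lists are unchanged. The inequality $w_lw_{l'}\le w_{l+l'}$ and Vandermonde's identity yield
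$$\mathbf P(O)\le\sum_lw_l\,\mathbf E^\circ\Big[\mathbf 1_O\binom Hl\Big].$$
Now use the conditioning in (10). Each of the $m$ possible hits has conditional probability $\kappa h$, which is at most $4hF_i(x_i)$ by (12). Conditional independence gives
$$\mathbf P(O)\le\mathbf P^\circ(O)\sum_lw_l\binom ml(4h)^l.$$
The sum equals $1$ for $m\le3$. In general, since $(2l)!\ge l!\,l^l$, it is at most
$$1+\sum_{l\ge2}\frac{y^l}{l!}\le e^{\min\{y,y^2\}},\qquad y=32\bar\tau^2h^2m^2\le32c_2m^2/n.$$

*Step 3: conclusion.* We have $0\le\Psi\le F$ everywhere and $\Psi/F\ge1/32$ on the cells. By (14) and Lemma 4.1(ii), $\mathbf P^\circ(O)\le\prod_iF(x_i)$. For $m\ge4$ this holds with the additional factor $\exp(-c\min\{m^2/n,m^4/n^2\})$, where $c$ is absolute. For small $c_2$, this factor absorbs the one from Step 2. Hence $\mathbf P(O)\le\prod_iF(x_i)$.

For upper orthants, replace $F_i$ and $F$ by $1-F_i$ and $1-F$. The perturbations in (10) change sign. The variables $\sigma,\zeta$ are symmetric, and $-(\theta_{b,k}-\tau_k)/2$ is still centered in $[-1,1]$. The same proof therefore applies. □

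The next lemma is a version of Assouad's method (see [12]) in which each alternative is a mixture.

**Lemma 4.5** *Let $\gamma>3/2$ and $L>L_0$. Suppose that $h$, $\tau\in[N^{-1/2},1]$ and an integer $1\le\Gamma\le|\mathcal K|$ satisfy (7), (13) and $\tau(\Gamma h)^{1/r}\lesssim h^s$. Then*
$$R_n\gtrsim\tau^p\min\{\Gamma h,\ (\tau^2N)^{-1}\}.$$

*Proof* Suppose that at most $\Gamma$ of the $\tau_k$ are nonzero, and put $g=\sum\tau_k\varphi_k$. Disjointness of the supports gives $\|g^{(l)}\|_r\lesssim\tau(\Gamma h)^{1/r}h^{-l}$ for each fixed $l$. Hence
$$\omega_r^2(g^{(l)},t)\lesssim\tau(\Gamma h)^{1/r}h^{-l}\min\{1,(t/h)^2\},$$
and $\|g\|_{srq}\lesssim\tau(\Gamma h)^{1/r}h^{-s}\lesssim1$. Fix a constant $\kappa$ small enough that (11) belongs to $\mathcal F$ and Lemma 4.3 applies. By Lemma 4.4, the resulting laws belong to $\mathcal P_n$.

Choose $\Gamma$ disjoint groups of $G=\lfloor|\mathcal K|/\Gamma\rfloor\sim(\Gamma h)^{-1}$ cells. Use the following prior, independently across groups. With probability $1/2$ all $\tau_k$ in the group vanish. Otherwise exactly one, chosen uniformly, equals $\tau$. Outside the groups set $\tau_k=0$.

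Let $\mathcal E$ be the event that no list is read beyond its $N$th entry. It depends only on the labels. It is certain when $\gamma<3$. When $\gamma\ge3$, Chernoff's bound and (7) give $\mathbf P(\mathcal E^c)\le h^{-1}e^{-cnh}\to0$.

Fix a group. Generate the observations from their conditional laws using independent uniform variables. Condition on these uniforms, on $\sigma,\zeta$, on labels in $\mathcal E$, and on all lists outside the group. These variables are independent of the group's parameter and lists. Any estimator $\hat f$ is now a function of the first $N$ entries of the group's $G$ lists.

Under the null, these entries have law $Q^{\otimes G}$. The likelihood ratio $Z$ of the mixed alternative is the average of $G$ independent copies of $dQ_\tau/dQ\le2/\mu$. Thus, under the null, $\mathbf EZ=1$ and $\mathbf EZ^2\le1+2/(\mu G)$. Cauchy–Schwarz gives
$$1\le\mathbf E\min\{1,Z\}\cdot\mathbf E\big[Z\max\{1,Z\}\big],\qquad\text{so}\qquad \mathbf E\min\{1,Z\}\ge\tfrac14\min\{1,\mu G\}.$$

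Let $U$ be the union of the group's cells and put $S=\kappa\tau h^{1/p}\|\Theta'\|_p$. If $\|\hat f-f_0\|_{L^p(U)}\ge S/2$, the loss on $U$ is at least $(S/2)^p$ under the null. Otherwise it is at least $(S/2)^p$ under every alternative. The Bayes risk on $U$ is therefore $\gtrsim\tau^ph\min\{1,\mu G\}$. Summing over the groups proves the lemma. □

**Theorem 4.1** *Let $s>1/r$, $1\le p<\infty$, $A>0$ and $L>L_0$.*

(i) *If $\gamma>3/2$, then $R_n\gtrsim\varepsilon_n^p$. For $\gamma\ge3$, this holds even if the ND sample is required to be pairwise independent.*

(ii) *If $0\le\gamma\le3/2$, then $R_n\gtrsim n^{-p\rho-\epsilon}$ for every fixed $\epsilon>0$.*

*Proof* (i) For $p\le p_1$, take $h=n^{-1/(2s+\nu)}$, $\tau=N^{-1/2}\sim h^s$ and $\Gamma=|\mathcal K|$. Since $a>0$, we have $n\tau^2h^2\sim h^a\to0$. Lemma 4.5 gives $R_n\gtrsim n^{-p\rho_1}$.

In the remaining cases take $\tau^2=c\ell/(nh^2)$, with $\ell\in\{1,\ln n\}$ and $c$ small. Below, $h$ is a negative power of $n$ up to logarithms, and $\tau(\Gamma h)^{1/r}\sim h^s$. Then $\tau\lesssim h^{s-1/r}$ is polynomially small, so $nh^2$ is polynomially large and (7) holds. Also $\tau^2N\sim\ell h^{-a}$ is polynomially large. Hence $\tau\ge N^{-1/2}$, and (13) holds for small $c$. Lemma 4.5 becomes
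$$R_n\gtrsim\tau^p\min\{\Gamma h,\ h^a/\ell\}.\tag{16}$$

If $\gamma<3$ and $p_1<p\le p_2$, take
$$\ell=\ln n,\qquad h^{s+1-a/r}=\ell^{1/2-1/r}n^{-1/2},\qquad \Gamma=\lceil h^{a-1}/\ell\rceil.$$
Since $0<a<1$, we have $\Gamma\le|\mathcal K|$ and $\Gamma h\sim h^a/\ell$. By (16),
$$R_n^{1/p}\gtrsim h^s(h^a/\ell)^{1/p-1/r}=\ell^{1/r-1/p}\big(\ell^{1-2/r}/n\big)^{\rho_2}=\varepsilon_n.$$

In the last three rows of the table, take $\Gamma=1$ and $h^{s+1-1/r}=(\ell/n)^{1/2}$. Then (16) gives
$$R_n\gtrsim(\ell/n)^{p\rho_3}\min\{1,\ h^{a-1}/\ell\}.$$
For $\gamma<3$, choose $\ell=\ln n$; the minimum is $1$. For $\gamma\ge3$ we have $a=1$, and the better of the two choices of $\ell$ gives $n^{-p\rho_3}(\ln n)^{(p\rho_3-1)_+}$. This equals $\varepsilon_n^p$, because $p\rho_3\le1$ exactly when $p\le p_2$. Pairwise independence follows from Lemma 4.3.

(ii) The class $\mathcal P_n$ contains the corresponding class for every $\gamma'>3/2$. Apply (i) with $\gamma'$ close to $3/2$, and use the continuity of $\rho$ in $\gamma$. □

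*Remark 4.1* The exponent $\rho_3$ is always smaller than the second term in $\rho_0$. Hence $\rho=\rho_0$ if and only if
$$\gamma\ge3\qquad\text{and}\qquad p\le\frac{2s+1}{s+1/r}.$$
For $L>L_0$, this is exactly the range in which the rate stated in [13, Theorem 3.1] can be attained up to logarithms. When both inequalities are strict, $\hat f_n^{\rm non}$ attains it with no logarithm. Under ND alone, no estimator attains it. Knowledge of the support, which is used in [13], does not help, since all densities (11) have the same support.

*Remark 4.2* There are two thresholds in $\gamma$. Decay with $\gamma\le3/2$, although summable when $\gamma>1$, gives the same exponent as no covariance assumption. Beyond $\gamma=3$, even pairwise independence gives no further improvement of the exponent.

*Remark 4.3* The lower bounds also hold over strictly stationary ND sequences. Concatenate independent copies of the construction of length $2n$, and shift by a uniform element of $\{1,\dots,2n\}$. Mixing laws with identical marginals preserves the orthant inequalities and (1). With probability at least $1/2$, the first $n$ observations lie in a single copy, and the Bayes bound of Lemma 4.5 applies.

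*Remark 4.4* The bounds leave a power of $\ln n$ undetermined when $\gamma=3$ or $p\in\{p_1,p_2\}$, and a factor $n^{o(1)}$ when $\gamma\le3/2$. Like the estimator in [13], $\hat f_n^{\rm non}$ uses the parameters of the Besov ball.
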